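\documentclass[11pt]{amsart}
\usepackage[letterpaper,hmargin=1.1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cN{\mathcal{N}}
\newcommand\cM{\mathcal{M}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\p{\mathbf{p}}
\newcommand\va{\mathbf{a}}
\newcommand\vb{\mathbf{b}}
\newcommand\ve{\mathbf{e}}
\newcommand\vr{\mathbf{r}}
\newcommand\id{\mathrm{Id}}
\newcommand\hS{\widehat{S}}
\newcommand\defn[1]{\textbf{#1}}
\newcommand\NP{\mathsf{NP}}
\newcommand\coNP{\mathsf{coNP}}
\newcommand\SDP{\mathsf{SDP}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relint}{relint}

\newtheorem{thm}{Theorem}[section]
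\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{The complexity of deciding polyhedrality of spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bhardwaj, Rostalski, and Sanyal recognize polyhedral spectrahedra by means of a normal form. Its computation starts with a normalization at an interior point, which may have exponential bit size, and they asked whether this step can be avoided. We show that the normal form of a full-dimensional spectrahedron is governed by one system of linear equations and can be computed in deterministic polynomial time. This yields an exact recognition algorithm for full-dimensional polyhedra whose exponent has optimal order under the Exponential Time Hypothesis. It also shows that recognizing full-dimensional rational polyhedra is coNP-complete. For arbitrary spectrahedra, we prove that polyhedrality is in coNP relative to semidefinite feasibility, and that it is coNP-complete if and only if semidefinite feasibility is in NP.
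\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \defn{polyhedron} is the solution set of finitely many linear inequalities. Equivalently, it is the set on which an affine family of diagonal matrices is positive semidefinite. Allowing arbitrary real symmetric matrices $A_1,\dots,A_d$ of order $n$ gives a \defn{spectrahedron}
\[
 \mathcal{S} \ = \ \{\x\in\R^{d-1} : x_1A_1+\dots+x_{d-1}A_{d-1}+A_d\succeq 0\}.
\]
The set $\mathcal S$ can be a polyhedron even though the matrices are far from diagonal. A congruence can hide the linear inequalities, and a curved constraint can be redundant. This paper is about the cost of deciding, exactly, whether $\mathcal S$ is a polyhedron.

Ramana~\cite{R98} proved that the problem is $\coNP$-hard and gave a randomized test under an irredundancy assumption. He also showed that the facets of a full-dimensional polyhedral spectrahedron appear in a diagonal block after a suitable congruence. Bhardwaj, Rostalski, and Sanyal~\cite{BRS} refined this to a normal form, on which they based an algorithm in two steps:
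\begin{center}
\begin{tabular}{ll}
(Approximation) & read off a polyhedron $\widehat{\mathcal S}\supseteq\mathcal S$ from the normal form;\\
(Containment) & test the generators of $\widehat{\mathcal S}$ against the matrix inequality.
\end{tabular}
\end{center}
The second step is $\coNP$-hard~\cite{KTT}, but in~\cite{BRS} the first one is expensive as well. It finds a relative interior point and makes the matrix map \emph{unital}, that is, equal to the identity at that point. Finding the point is an exact semidefinite program, for which the method of Porkolab and Khachiyan~\cite{PK} uses $n^{O(\min\{d,n^2\})}$ arithmetic operations. Moreover, every rational interior point may have exponential bit size; see~\cite[Ex.~3.6]{BRS}. The paper~\cite{BRS} ends with the question whether the normal form can be computed without a unital matrix map.

We answer this question affirmatively and derive upper bounds for the decision problem. Let the input be rational of bit size $L$, and let $\SDP$ denote the problem of deciding whether a rational linear matrix inequality has a real solution.
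\begin{enumerate}
\item The normal form of a full-dimensional spectrahedron can be computed in deterministic polynomial time. No interior point and no generic choice is needed (Theorem~\ref{thm:nf}).
\item Whether $\mathcal S$ is a full-dimensional polyhedron can be decided with
\[
 \min\{2^{O(n)},(n+1)^{O(d)}\}\cdot L^{O(1)}
\]
bit operations (Theorem~\ref{thm:time}). Both exponents have optimal order under the Exponential Time Hypothesis. Whether $\mathcal S$ is a full-dimensional \emph{rational} polyhedron is a $\coNP$-complete problem (Theorem~\ref{thm:conp}).
\item With no assumption on dimension or rationality, polyhedrality is in $\coNP^{\SDP}$ (Theorem~\ref{thm:general}). It is $\coNP$-complete if and only if $\SDP\in\NP$ (Corollary~\ref{cor:iff}).
\end{enumerate}
For comparison, Ramana's characterization is an existential--universal sentence over the reals. General decision procedures therefore place polyhedrality in polynomial space and, by a recent preprint~\cite{OAI}, in the counting hierarchy. Whether $\SDP\in\NP$ is a long-standing open problem; see~\cite{R97,Mei}.

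The key is the system of linear equations $A_iYA_j=A_jYA_i$ in a symmetric matrix $Y$. It linearizes the condition that the vectors $A_1v,\dots,A_dv$ be parallel. Linearizing rank-one conditions is an idea from tensor decomposition~\cite{DL,JLV}, where it succeeds on generic instances. In Section~\ref{sec:nform} we show that here it succeeds whenever some combination of the $A_i$ is positive definite, whether or not we know one. Other approaches to block-diagonalization either use orthogonal transformations~\cite{MKKK}, which in our setting presupposes a unital map, or solve nonlinear equations and have no known complexity bound~\cite{FHH}. Section~\ref{sec:algorithm} contains the algorithm and the lower bounds, and Section~\ref{sec:general} treats spectrahedra without interior points.

\medskip
{\bf Convention.} As in~\cite{BRS}, we work with linear \defn{matrix maps} $A(\x)=x_1A_1+\dots+x_dA_d$ and their \defn{spectrahedral cones}
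\[
 S \ = \ \{\x\in\R^d : A(\x)\succeq0\}.
\]
A non-empty spectrahedron is a polyhedron if and only if the cone obtained by homogenizing and adding $x_d\ge0$ is polyhedral~\cite[Prop.~1.1]{BRS}. This cone is the closed conic hull of $\mathcal S\times\{1\}$, so full-dimensionality and rationality carry over too. If $\mathcal S$ is empty, the cone lies in $\{x_d=0\}$ and is not full-dimensional. In~(3), emptiness is detected by one more oracle query. Running times refer to the Turing model, and we clear denominators so that input matrices are integral. A real algebraic number $\theta$ is given by its minimal polynomial and an isolating interval, and elements of $\Q(\theta)$ are given as polynomials in~$\theta$.

\section{Normal forms and split vectors}\label{sec:nform}

In this section the matrices $A_i$ may have arbitrary real entries. The \defn{restriction} of $A(\x)$ to a subspace of $\R^n$ is $V^TA(\x)V$, where the columns of $V$ are a basis of the subspace. It is well defined up to congruence. We call $A(\x)$ \defn{definite} if $A(\p)\succ0$ for some $\p$, and \defn{unital} if $A(\p)=\id$ for some $\p$. We need one fact about faces.

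\begin{lem}[cf.~\cite{RG}]\label{lem:kernel}
Let $F\subseteq S$ be a convex cone and $\p\in\relint F$. Then $\ker A(\p)\subseteq\ker A(\x)$ for all $\x$ in the linear hull $\lin F$.
\end{lem}
\begin{proof}
Let $A(\p)v=0$. The linear form $v^TA(\x)v$ is non-negative on $F$ and zero at $\p$, so it vanishes on $F$. Since $A(\x)\succeq0$ on $F$, we get $A(\x)v=0$ on $F$ and hence on $\lin F$.
\end{proof}

Restricting $A(\x)$ to a complement of the \defn{common kernel} $K=\bigcap_i\ker A_i$ never changes $S$. If $S$ is full-dimensional, the lemma with $F=S$ shows that this restriction is definite. It therefore suffices to study definite maps.

\begin{dfn}
A non-zero vector $v\in\R^n$ is a \defn{split vector} of $A(\x)$ if $A_1v,\dots,A_dv$ span a space of dimension at most one. A matrix map without split vectors is \defn{strictly proper}. A \defn{normal form} of $A(\x)$ is a congruent map
\[
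 MA(\x)M^T \ = \ \begin{bmatrix}Q(\x)&\\&D(\x)\end{bmatrix}
\]
with $M$ non-singular, $Q(\x)$ strictly proper, and $D(\x)$ diagonal.
\end{dfn}

In~\cite{BRS}, the block $Q(\x)$ is only required to be \emph{proper}, meaning that its values have no common eigenvector. The two notions agree for unital maps. In general ours is stronger, and it is invariant under congruence.

A non-zero $v$ is split exactly when $(A_iv)(A_jv)^T=(A_jv)(A_iv)^T$ for all $i,j$. Replacing $vv^T$ by a symmetric matrix of unknowns gives the linear system
\begin{equation}\label{eqn:star}\tag{$\star$}
 Y=Y^T,\qquad A_iYA_j \ = \ A_jYA_i\quad\text{for }1\le i<j\le d.
\end{equation}
From its solutions we form two subspaces of $\R^n$:
\[
 \cN \ = \sum_{Y\text{ solves }\eqref{eqn:star}}\im Y,
 \qquad
 \cM \ = \ \{u : u^TA_iv=0\text{ for all $i$ and all }v\in\cN\}.
\]
The next result says that the linearization loses nothing.

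\begin{thm}\label{thm:structure}
Let $A(\x)$ be definite. There are non-zero subspaces $N_1,\dots,N_m$, with $m\ge0$, whose non-zero elements are exactly the split vectors, and which have the following properties.
\begin{enumerate}
\item[(i)] $\cN=N_1\oplus\dots\oplus N_m$ and $\R^n=\cM\oplus\cN$. The spaces $\cM,N_1,\dots,N_m$ are pairwise orthogonal with respect to each of the bilinear forms $A(\x)$.
\item[(ii)] The restriction of $A(\x)$ to $N_k$ is $\ell_k(\x)G_k$, where $G_k\succ0$ and $\ell_1,\dots,\ell_m$ are non-zero, pairwise non-proportional linear forms.
\item[(iii)] The restriction of $A(\x)$ to $\cM$ is strictly proper.
\end{enumerate}
\end{thm}
\begin{proof}
Let $W$ be non-singular. A matrix $Y$ solves~\eqref{eqn:star} for $W^TA(\x)W$ if and only if $WYW^T$ solves it for $A(\x)$. Passing to $W^TA(\x)W$ thus replaces $\cN$, $\cM$, and the set of split vectors by their images under $W^{-1}$. So all claims are invariant under congruence, and for the proof we may assume $A(\p)=\id$.

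Now $v=A(\p)v$ lies in the span of the $A_iv$, so the split vectors are the common eigenvectors of the $A_i$. Let
\[
 N_k \ = \ \{v : A(\x)v=\ell_k(\x)v\text{ for all }\x\},\qquad k=1,\dots,m,
\]
be the non-zero joint eigenspaces. They are pairwise orthogonal by symmetry. The forms $\ell_k$ are distinct and satisfy $\ell_k(\p)=1$, which proves~(ii).

If $v\in N_k$, then $vv^T$ solves~\eqref{eqn:star}, and hence $N_k\subseteq\cN$. Conversely, let $Y$ solve~\eqref{eqn:star}. By bilinearity, $A(\x)YA(\y)=A(\y)YA(\x)$ for all $\x,\y$. Taking $\y=\p$ shows that $Y$ commutes with every $A(\x)$. Therefore $\im Y$ is invariant under every $A(\x)$, and
\[
 \bigl(A(\x)A(\y)-A(\y)A(\x)\bigr)Y \ = \ 0 .
\]
So the $A_i$ act on $\im Y$ as commuting symmetric operators, and $\im Y$ is spanned by common eigenvectors. This gives $\cN=N_1\oplus\dots\oplus N_m$.

Since $\cN$ is invariant and $A(\p)=\id$, we have $\cM=\cN^\perp$, which is invariant as well. This proves~(i). The restriction to $\cM$ in an orthonormal basis is unital. A split vector of it would be a common eigenvector of the $A_i$, and would lie in $\cM\cap\cN=\{0\}$. This proves~(iii).
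\end{proof}

\begin{cor}\label{cor:nf}
Let $A(\x)$ be definite. If the rows of $M$ are a basis of $\cM$ followed by a $G_k$-orthogonal basis of each $N_k$, then $MA(\x)M^T$ is a normal form.\hfill\qed
\end{cor}

The link with polyhedrality is due to Ramana~\cite[Thm.~1]{R98}. We repeat the short argument of~\cite[Thm.~2.2]{BRS} in our notation.

\begin{cor}\label{cor:facets}
Let $A(\x)$ be definite. The forms $\ell_k$ are non-negative on $S$, and every face of codimension one spans one of the hyperplanes $\{\ell_k=0\}$. In particular, $S$ is polyhedral if and only if $S=\{\x:\ell_1(\x)\ge0,\dots,\ell_m(\x)\ge0\}$.
\end{cor}
\begin{proof}
Non-negativity follows from Theorem~\ref{thm:structure}(ii). Let $F$ be a face of codimension one. On $F\subseteq\partial S$ the matrix $A(\x)$ is singular, so Lemma~\ref{lem:kernel} gives $v\ne0$ with $A(\x)v=0$ on the hyperplane $\lin F$. The linear map $\x\mapsto A(\x)v$ then has rank at most one. Thus $v$ lies in some $N_k$, and $\ell_k$ vanishes on $\lin F$. Finally, a full-dimensional polyhedral cone is cut out by its facet inequalities.
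\end{proof}

For unital maps, $\cN$ is the \emph{joint invariant subspace} of~\cite{BRS}. Theorem~2.9 of that paper asserts that it is spanned by the common eigenvectors of two generic values of $A(\x)$. The next example shows that this assertion needs to be corrected, and that no bounded number of values suffices. Theorem~\ref{thm:structure} can be used in its place.

\begin{example}\label{ex:arrow}
For $n\ge4$, the cone $\{(t,\z)\in\R\times\R^{n-1}:\|\z\|\le t\}$ is given by the unital map
\[
 A(t,\z) \ = \ \begin{bmatrix}t&\z^T\\ \z&t\,\id\end{bmatrix}.
\]
The matrix $A(0,\z)$ sends a non-zero vector $(\alpha,u)$ to $(\z^Tu,\alpha\z)$. If $\alpha\neq0$, these images span a space of dimension $n-1$. If $\alpha=0$, the image for $\z=u$ is not a multiple of $(0,u)$. So the map has no common eigenvector and $\cN=\{0\}$. However, any $n-2$ of its values $A(t_i,\z_i)$ share the eigenvector $(0,u)$, where $u\ne0$ is orthogonal to all $\z_i$.\hfill$\diamond$
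\end{example}

\section{The algorithm}\label{sec:algorithm}

From now on the $A_i$ are integral. Then $\cN$ and $\cM$ are rational subspaces, and Gaussian elimination finds bases for them in polynomial time. The individual spaces $N_k$ need not be rational. We separate them as the eigenspaces of a single rational matrix, a standard device in the decomposition of algebras (cf.~\cite{FR}). In place of generic points we use the set
\[
 \Gamma \ = \ \{(1,t,\dots,t^{d-1}) : t=0,1,\dots,n^2d\}.
\]
A non-zero linear form vanishes for at most $d-1$ values of $t$. Hence any collection of at most $n^2$ non-zero linear forms is simultaneously non-zero at some point of $\Gamma$.

Algorithm~\ref{alg} carries out the approximation step. It encodes all candidate facets as the values of one polynomial curve $g$ at the roots of one polynomial $\mu$.

\begin{algorithm}[htb]
\caption{\emph{Polyhedral approximation without an interior point}}\label{alg}
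\begin{algorithmic}[1]
\Require A matrix map $A(\x)$ with integer coefficients.
\State Restrict $A(\x)$ to a coordinate subspace complementary to its common kernel.
\State Solve~\eqref{eqn:star}. If $\cN=\{0\}$, return $\mu=1$ and $g=0$. Otherwise let $C(\x)$ be the restriction of $A(\x)$ to $\cN$ in an integer basis.
\State Find $\va\in\Gamma$ with $\det C(\va)\ne0$. If there is none, abort.
\State Choose $\vb\in\Gamma$ maximizing the degree of the minimal polynomial of $C(\va)^{-1}C(\vb)$.
\State Clear denominators to get an integer matrix $T=c\,C(\va)^{-1}C(\vb)$ with $c\in\Z_{>0}$. Let $\mu\in\Z[t]$ be its monic minimal polynomial. Abort unless all roots of $\mu$ are real and simple.
\State Put $H(t)=h(T,t)$, where $h(s,t)=(\mu(s)-\mu(t))/(s-t)\in\Z[s,t]$.
\State Return $\mu$ and the vector $g\in\Z[t]^d$ defined by $g(t)^T\x=\tr\bigl(H(t)^TC(\x)H(t)\bigr)$.
\end{algorithmic}
\end{algorithm}

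\begin{prop}\label{prop:approx}
Algorithm~\ref{alg} runs in polynomial time on every input. Unless it aborts,
\[
 S \ \subseteq \ \hS \ := \ \{\x : g(\theta)^T\x\ge0\text{ for all roots $\theta$ of $\mu$}\}.
\]
If $S$ is full-dimensional, then it does not abort, the roots of $\mu$ are the $m$ distinct numbers $\theta_k=c\,\ell_k(\vb)/\ell_k(\va)$, the eigenspace of $T$ for $\theta_k$ is $N_k$, and $g(\theta_k)^T\x$ is a positive multiple of $\ell_k(\x)$. In this case $S$ is polyhedral if and only if $S=\hS$.
\end{prop}
\begin{proof}
The algorithm has a fixed number of stages. Each consists of polynomially many kernel, determinant, inverse, or minimal polynomial computations over $\Q$, a real root count, or the evaluation of a polynomial at a matrix. All of these take polynomial time; see~\cite{BPR} for real roots. If $\x\in S$, then $C(\x)\succeq0$, and so $g(t)^T\x\ge0$ for every real $t$. Hence $S\subseteq\hS$.

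Let $S$ be full-dimensional, so that the map is definite after Step~1. If $m=0$, the claims follow from Corollary~\ref{cor:facets}, so let $m\ge1$. By Theorem~\ref{thm:structure}, $C(\x)$ is congruent to the block-diagonal map with blocks $\ell_k(\x)G_k$. Thus $C(\va)$ is invertible exactly when all $\ell_k(\va)$ are non-zero, and Step~3 succeeds. A congruence changes $C(\va)^{-1}C(\x)$ by the corresponding similarity. Therefore
\begin{equation}\label{eqn:scalar}
 C(\va)^{-1}C(\x)\ \text{ acts on $N_k$ as the scalar }\ \ell_k(\x)/\ell_k(\va).
\end{equation}
The $m$ linear forms $\ell_k/\ell_k(\va)$ are distinct, so they take $m$ distinct values at some point of $\Gamma$. Step~4 selects such a point. This gives the claims about $\mu$ and $T$.

The matrix $H(\theta_k)=\prod_{j\ne k}(T-\theta_j\id)$ has image $N_k$. Now $g(\theta_k)^T\x$ is the sum of $v^TC(\x)v$ over its columns $v$, which is a positive multiple of $\ell_k(\x)$ by Theorem~\ref{thm:structure}(ii). The last claim is Corollary~\ref{cor:facets}.
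\end{proof}

We can now answer the question of~\cite{BRS}.

\begin{thm}\label{thm:nf}
Given a rational matrix map whose spectrahedral cone is full-dimensional, a normal form and a congruence $M$ producing it can be computed in deterministic polynomial time. The block $Q(\x)$ and the corresponding rows of $M$ are rational. Each remaining row of $M$, together with its diagonal entry of $D(\x)$, is defined over a real number field of degree at most $n$.
\end{thm}
\begin{proof}
Run Algorithm~\ref{alg}, factor $\mu$ over $\Q$ in polynomial time~\cite{LLL}, and isolate its roots. For each $k$, compute a basis $v_1,\dots,v_s$ of $N_k=\ker(T-\theta_k\id)$ over $\Q(\theta_k)$. On $N_k$ the form $C(\va)$ is a non-zero multiple of $G_k$. So for each $j$ there is a unique vector in $v_j+\lin\{v_1,\dots,v_{j-1}\}$ that is $C(\va)$-orthogonal to $v_1,\dots,v_{j-1}$, and these vectors form a $G_k$-orthogonal basis of $N_k$. Both computations amount to linear systems over $\Q(\theta_k)$. In the power basis of this field they are rational linear systems of polynomial size.

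Add rational bases of $\cM$ and of the common kernel removed in Step~1. The latter contributes zero entries to $D(\x)$. By Corollary~\ref{cor:nf}, the resulting matrix $M$ produces a normal form.
\end{proof}

\begin{example}
Consider $A(x,y)=\left[\begin{smallmatrix}2x&y\\y&x\end{smallmatrix}\right]$ from~\cite[Ex.~2.6]{BRS}. The system~\eqref{eqn:star} reduces to $Y_{22}=2Y_{11}$, so $\cN=\R^2$. With $\va=(1,0)$, $\vb=(1,1)$, and $c=2$ we get
\[
 T=\begin{bmatrix}2&1\\2&2\end{bmatrix},\qquad \mu=(t-2)^2-2,\qquad g(t)=\bigl(3(t-2)^2+6,\ 6(t-2)\bigr).
\]
The roots $2\pm\sqrt2$ give the two facet inequalities $12x\pm6\sqrt2\,y\ge0$.\hfill$\diamond$
\end{example}

We turn to the containment step. The extreme rays of $\hS$ are defined over the splitting field of $\mu$, for whose degree we only have the bound $n!$. We avoid this field by using that each ray depends on an \emph{unordered} set of roots. The next two theorems make no promise about the input.

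\begin{thm}\label{thm:time}
Whether $S$ is a full-dimensional polyhedral cone can be decided deterministically with $\min\{2^n,(n+1)^d\}^{O(1)}\,L^{O(1)}$ bit operations.
\end{thm}
\begin{proof}
If all $A_i$ vanish, the answer is yes. Otherwise we keep a maximal linearly independent subset of the $A_i$. The old cone is the preimage of the new one under a linear surjection, so the answer is unchanged. Now $S$ contains no line.

Run Algorithm~\ref{alg} and answer no if it aborts. Let $\theta_1,\dots,\theta_m$ be the roots of $\mu$. If the vectors $g(\theta_k)$ do not span $\R^d$, then $\hS$ contains a line, so $S\ne\hS$ and the answer is no by Proposition~\ref{prop:approx}. In particular we may assume $d\le m\le n$.

Suppose they span, so that $\hS$ is pointed. For a set $I\subseteq\{1,\dots,m\}$ of size $d-1$, define $\vr_I\in\R^d$ by
\[
 \y^T\vr_I \ = \ \det\bigl(\y,\,g(\theta_i):i\in I\bigr)\qquad\text{for all }\y\in\R^d .
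\]
Every extreme ray of $\hS$ is spanned by one of the vectors $\pm\vr_I$. Hence the set $R$ of those $\pm\vr_I$ that lie in $\hS$ generates $\hS$. We answer yes if and only if
\begin{enumerate}
\item[(a)] for every $k$ there is $\vr\in R$ with $g(\theta_k)^T\vr>0$, and
\item[(b)] $A(\vr)\succeq0$ for all $\vr\in R$.
\end{enumerate}
If (a) holds, the sum of the vectors in $R$ is an interior point of $\hS$, and (b) gives $\hS=S$. Conversely, if $S$ is full-dimensional and polyhedral, then $S=\hS$ and all $g(\theta_k)$ are non-zero, so (a) and (b) hold.

It remains to carry out the tests exactly. Put $\nu=\binom nd+\binom n{d-1}\le\min\{2^{n},(n+1)^d\}$. Recall that $A(\vr)\succeq0$ if and only if all coefficients of $\det(s\,\id+A(\vr))\in\R[s]$ are non-negative. So all tests, including the spanning test, need only the signs of the $d\times d$ determinants formed from the $g(\theta_k)$ and of these coefficients for $\vr=\pm\vr_I$. These are $\nu L^{O(1)}$ numbers. Each has the form
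\[
 \alpha \ = \ \varphi(\theta_j:j\in J),\qquad |J|\in\{d-1,d\},
\]
for an integer polynomial $\varphi$. Permuting the variables changes $\varphi$ at most by a sign, because determinants are alternating and each coefficient of $\det(s\,\id+A(\vr))$ is homogeneous in $\vr$. Since $\mu$ is monic, $\alpha$ is an algebraic integer. Its conjugates are among the at most $2\nu$ numbers $\pm\varphi(\theta_j:j\in J')$ with $|J'|=|J|$.

By the Leibniz formula, $\varphi$ has degree $L^{O(1)}$, and the absolute values of its coefficients sum to at most $2^{L^{O(1)}}$. The roots of $\mu$ are also at most $2^{L^{O(1)}}$ in absolute value. We can therefore compute an integer $2\le\beta\le2^{L^{O(1)}}$ that bounds $|\varphi|$ and $\|\nabla\varphi\|_1$ on the cube of radius $1+\max_k|\theta_k|$ about the origin. The product of the conjugates of a non-zero algebraic integer is a non-zero integer. Hence
\[
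 \alpha=0\qquad\text{or}\qquad|\alpha|\ge\beta^{-2\nu}.
\]
Approximate the roots to within $\frac13\beta^{-2\nu-1}$ by bisection, and evaluate $\varphi$ at the approximations through its defining determinants. The result is within $\frac13\beta^{-2\nu}$ of $\alpha$, which determines the sign of $\alpha$. All numbers involved have $\nu L^{O(1)}$ bits, so the total cost is $(\nu L)^{O(1)}$.
\end{proof}

A polyhedral cone is \defn{rational} if it is defined by linear inequalities with rational coefficients. For such cones no algebraic numbers are needed.

\begin{thm}\label{thm:conp}
Deciding whether $S$ is a full-dimensional rational polyhedral cone is $\coNP$-complete.
\end{thm}
\begin{proof}
Run Algorithm~\ref{alg}. If it aborts, the answer is no. Otherwise let
\[
 P \ = \ \{\x : g(\theta)^T\x\ge0\text{ for all integer roots $\theta$ of $\mu$}\}.
\]
This is a rational polyhedral cone containing $S$, and it is computed in polynomial time. Suppose that $S$ is a full-dimensional rational polyhedral cone. By Corollary~\ref{cor:facets}, each facet is given by some $\ell_k$, which is then proportional to a rational form. So $\theta_k=c\,\ell_k(\vb)/\ell_k(\va)$ is a rational root of $\mu$ and hence an integer. It follows that $S=P$.

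Thus the answer is yes if and only if $P$ is full-dimensional and $P\subseteq S$. The first condition is checked by linear programming. The second fails if and only if $A(\vr)\not\succeq0$ for some vertex $\vr$ of $P\cap[-1,1]^d$. Such a vertex has polynomial bit size and is verified in polynomial time. This proves membership in $\coNP$. Hardness is contained in Proposition~\ref{prop:lower} below.
\end{proof}

\subsection*{A word about lower bounds}
Hardness comes from maximizing the Euclidean norm over a polytope. The $\coNP$-hardness of polyhedrality is due to Ramana~\cite{R98}, and the clique construction below is that of Knauer, K\"onig, and Werner~\cite{KKW}. We give the reductions in order to keep track of $n$ and $d$. We use two consequences of the Exponential Time Hypothesis (ETH). First, 3-SAT with $v$ variables and $w$ clauses cannot be solved in time $2^{o(v+w)}$~\cite{IPZ}. Second, a $k$-clique in a graph on $v$ vertices cannot be detected in time $f(k)v^{o(k)}$ for any computable $f$~\cite{CHKX}.

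\begin{prop}\label{prop:lower}
It is $\coNP$-hard to distinguish full-dimensional rational polyhedral cones from full-dimensional non-polyhedral spectrahedral cones. Under ETH, this cannot be done in time $2^{o(n)}L^{O(1)}$, nor in time $f(d)L^{o(d)}$ for any computable $f$.
\end{prop}
\begin{proof}
Let $k$ be a positive integer and $q\ge2$. Let $P\subseteq\{\x\in\R^q:\|\x\|^2\le k\}$ be a polytope given by $s$ rational inequalities, with the origin in its interior. Cramer's rule gives a bound $\Delta\ge2$, of polynomial bit size, on the common denominator of the coordinates of any one vertex. The set
\[
 \mathcal S_P \ = \ \{\x\in P : \|\x\|^2\le k-\Delta^{-2}\}
\]
is a full-dimensional spectrahedron of order $s+q+1$. If no point of $P$ has squared norm $k$, then every vertex has squared norm at most $k-\Delta^{-2}$, and $\mathcal S_P=P$. Otherwise the sphere $\|\x\|^2=k-\Delta^{-2}$ meets the interior of $P$, and $\mathcal S_P$ has infinitely many extreme points. We apply this to two families of polytopes and homogenize.

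Given a 3-SAT formula, write its literals as $\pm x_i$. Let $P$ consist of the points of $[-1,1]^v$ at which the three literals of each clause sum to at least $-1$. The points of $P$ of squared norm $k=v$ are the satisfying assignments, and $n=O(v+w)$. This gives $\coNP$-hardness and the first time bound.

Given a graph on $v\ge4$ vertices, choose distinct rational points $u_1,\dots,u_v$ on the unit circle, of bit size $O(\log v)$, that include $(\pm1,0)$ and $(0,\pm1)$. Let $U$ be their convex hull and put $\eta=\min_{a\ne b}(1-u_a^Tu_b)\in(0,1]$. Let $P$ be the set of $(\x_1,\dots,\x_k)\in U^k$ with
\[
 u_a^T\x_i+u_b^T\x_j \ \le \ 2-\eta
\]
for all $i<j$ and all ordered pairs $(a,b)$ of equal or non-adjacent vertices. A point of $U^k$ of squared norm $k$ has the form $(u_{a_1},\dots,u_{a_k})$. It violates the displayed inequality exactly when $(a_i,a_j)=(a,b)$. So it lies in $P$ if and only if $a_1,\dots,a_k$ form a $k$-clique. Since $d=2k+1$ and $L=v^{O(1)}$, the second time bound follows.
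\end{proof}

There is a well-known obstacle to dropping the word `rational' from Theorem~\ref{thm:conp}.

\begin{example}
For positive integers $a_1,\dots,a_q,b$ consider the full-dimensional spectrahedron
\[
 \{(\x,y) : x_i^2\le a_i\text{ for all }i,\ \ y^2\le1,\ \ y^2+x_1+\dots+x_q\le b+1\}.
\]
If $\sum_i\sqrt{a_i}\le b$, it is a box. Otherwise its boundary contains an open piece of a parabolic cylinder. So membership in $\coNP$ without rationality would put the problem of deciding $\sum_i\sqrt{a_i}\le b$ in $\coNP$, which is not known.\hfill$\diamond$
\end{example}

\section{Cones without interior points}\label{sec:general}

If $S$ is not full-dimensional, its linear hull may be impossible to write down in polynomial space. We therefore run the approximation step on implicitly given numbers. A \defn{lift} of a set $X\subseteq\R^s$ is a rational affine matrix map $B$ with
\[
 X \ = \ \{\x : B(\x,\y)\succeq0\text{ for some }\y\}.
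\]
A \defn{description} of a real number, vector, or matrix $\xi$ is a lift of $\{\xi\}$. Describing a vector is equivalent to describing its coordinates. Linear equations and, by Example~\ref{ex:arrow}, constraints $\|\z\|\le t$ count as linear matrix inequalities. We rely on Ramana's exact duality.

\begin{thm}[\cite{R97}]\label{thm:ramana}
From a rational semidefinite program $\sup\{c^T\x:B(\x)\succeq0\}$ one can construct in polynomial time a rational semidefinite program $\inf\{\tilde c^T\z:\tilde B(\z)\succeq0\}$ with the following property. If the first program is feasible and has finite value, then the second has the same value and attains it. Moreover, $\SDP\in\NP$ if and only if $\SDP\in\coNP$.
\end{thm}

The following tool combines this theorem with homogenization.

\begin{lem}\label{lem:tool}
Given a semidefinite program with described coefficients, one can compute in polynomial time a lift of its feasible set and, provided the optimum is attained, a description of its optimal solution of least Euclidean norm.
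\end{lem}
\begin{proof}
Let $B(b,\y)$ describe a number $\xi$, and let $B^h(a,b,\y)$ be the linear matrix map with $B^h(1,b,\y)=B(b,\y)$. Consider the convex cone
\[
 R \ = \ \{(a,b) : a\ge0,\ B^h(a,b,\y)\succeq0\text{ for some }\y\}.
\]
For $a>0$ we have $(a,b)\in R$ if and only if $b=\xi a$. If $(0,b)\in R$, then $(1,\xi+b)\in R$, and so $b=0$. Thus $R$ is the ray through $(1,\xi)$, and we obtain a lift of the line $R-R=\{(a,b):b=\xi a\}$. In the given program, replace each constant term and each product of a coefficient with a variable by a new variable, constrained by the appropriate lift. The result is a rational program of polynomial size. Its feasible and optimal sets project onto the original ones.

Suppose the optimum is attained, and write the rational program as in Theorem~\ref{thm:ramana}. The conditions $B(\x)\succeq0$, $\tilde B(\z)\succeq0$, $c^T\x=\tilde c^T\z$ then give a lift of the optimal set $O$ of the original program. As $O$ is non-empty, closed, and convex, the minimum of $t$ subject to $\x\in O$ and $\|\x\|\le t$ is attained at a unique $\x$. Applying the same construction to this second program describes that point.
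\end{proof}

With a bounded number of successive uses of the lemma we obtain descriptions of the following objects from descriptions of their data.
\begin{itemize}
\item \emph{Sums, products, and inverses of matrices.} These are unique solutions of linear systems. For instance, $XY$ is the $Z$-part of the solution of $Y'=Y$, $Z=XY'$.
\item \emph{Orthogonal projectors onto kernels and images.} If $\Pi$ projects onto $\ker X$, then $\ve_j-\Pi\ve_j$ is the least-norm solution of $X\z=X\ve_j$. For images use $\im X=(\ker X^T)^\perp$.
\item \emph{The eigenvalues of $Z^{-1}G$, for $Z\succ0$ and $G$ symmetric.} The sum of the $j$ largest ones is
\[
 \max\{\tr(GX) : 0\preceq X\preceq Z^{-1},\ \tr(ZX)=j\}.
\]
This is Ky Fan's formula (see~\cite{OW}) applied to $Z^{-1/2}GZ^{-1/2}$.
\end{itemize}
Each use increases the size of descriptions polynomially. So a computation takes polynomial time if it consists of a \emph{bounded} number of rounds, each with polynomially many such operations on the results of earlier rounds. Because $\cN$ is given by the single linear system~\eqref{eqn:star}, the approximation step can be arranged in this way.

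\begin{prop}\label{prop:implicit}
Given any rational matrix map, one can compute in deterministic polynomial time descriptions of linear forms $\lambda_1,\dots,\lambda_s$ such that the cone $\hS=\{\x:\lambda_1(\x)\ge0,\dots,\lambda_s(\x)\ge0\}$ contains $S$, with equality if and only if $S$ is polyhedral.
\end{prop}
\begin{proof}
\emph{The linear hull.} Let $\Lambda$ be the orthogonal projector onto $\lin S=S-S$. The minimum of $t$ subject to $\x,\y\in S$ and $\|\x-\y-\ve_j\|\le t$ is attained, and every optimal solution has $\x-\y=\Lambda\ve_j$. So we can describe $\Lambda$ and the coefficients $A'_i$ of $A'(\x)=A(\Lambda\x)$. The cone of $A'(\x)$ is $S'=S+(\lin S)^\perp$, which is full-dimensional.

\emph{The space $\cN$.} Describe the projector $\Pi_K$ onto the common kernel $K$ of $A'(\x)$. The restriction of $A'(\x)$ to $K^\perp$ is definite. Let $\cN\subseteq K^\perp$, $N_k$, and $\ell_k$ be given by Theorem~\ref{thm:structure} for this restriction. Its system~\eqref{eqn:star} reads
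\[
 Y=Y^T,\qquad \Pi_KY=0,\qquad A'_iYA'_j=A'_jYA'_i\quad\text{for }i<j .
\]
The columns of the projector onto the solution space in $\R^{n\times n}$ give solutions $Y_1,\dots,Y_{n^2}$ that span it. From these we describe the projector $\Pi$ onto $\cN=\im\,[\,Y_1\ \cdots\ Y_{n^2}]$.

\emph{The linear forms.} Put $C(\x)=\Pi A'(\x)\Pi$. By definiteness, $C(\x)\succeq\Pi$ is feasible. Describe its least-norm solution $\p$ and the matrix $Z=C(\p)+\id-\Pi\succ0$. For each $\vb\in\Gamma$ and each of the $n$ eigenvalues $\theta$ of $Z^{-1}C(\vb)$, describe the projector $E_{\vb,\theta}$ onto
\[
 \ker(\id-\Pi)\cap\ker\bigl(C(\vb)-\theta Z\bigr).
\]
The $\lambda_j$ are the forms $\tr(E_{\vb,\theta}A(\x))$ together with the coordinates of $\pm(\x-\Lambda\x)$. The whole construction has a bounded number of rounds.

\emph{Correctness.} Since $E_{\vb,\theta}\succeq0$, all $\lambda_j$ are non-negative on $S$. Hence $S\subseteq\hS\subseteq\lin S$. The map $Z^{-1}C(\vb)$ preserves $\cN$ and, as in~\eqref{eqn:scalar}, acts on $N_k$ as the scalar $\ell_k(\vb)/\ell_k(\p)$. For some $\vb\in\Gamma$ these scalars are distinct. For this $\vb$, every $N_k$ is the image of some $E_{\vb,\theta}$, and on $\lin S$ the corresponding form is a positive multiple of $\ell_k$. If $S$ is polyhedral, then so is $S'$, and Corollary~\ref{cor:facets} gives
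\[
 \hS \ \subseteq \ \lin S\cap\{\ell_1\ge0,\dots,\ell_m\ge0\} \ = \ \lin S\cap S' \ = \ S .
\]
Conversely, if $S=\hS$, then $S$ is polyhedral.
\end{proof}

\begin{thm}\label{thm:general}
Deciding whether a spectrahedral cone is polyhedral is in $\coNP^{\SDP}$, with at most two oracle queries on each computation path. Both the problems in $\coNP$ and the complement of $\SDP$ reduce to it by polynomial-time many-one reductions.
\end{thm}
\begin{proof}
Let $\hS$ be as in Proposition~\ref{prop:implicit}. Then $S$ is not polyhedral if and only if some vertex of the polytope $\hS\cap[-1,1]^d$ lies outside $S$. A nondeterministic machine guesses a subset of the defining inequalities of this polytope and turns them into equations. Using Lemma~\ref{lem:tool}, it asks the oracle whether the resulting face is non-empty, and rejects if it is empty. Otherwise it computes a description $B$ of the least-norm point $\vr$ of the face, and asks whether the system $B(\x,\y)\succeq0$, $A(\x)\succeq0$ is feasible. It accepts if the system is infeasible, that is, if $\vr\notin S$. Every point $\vr$ obtained in this way lies in $\hS$, and every vertex occurs for some guess. So the machine accepts exactly the non-polyhedral cones.

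Hardness for $\coNP$ is in Proposition~\ref{prop:lower}. For the other reduction, let $B_0+\sum_ix_iB_i\succeq0$ be a rational linear matrix inequality of bit size $L$. If it is feasible, it has a solution of norm at most $2^{2^k}$, where $k$ is a fixed polynomial in $L$; see~\cite{PK} or~\cite[Ch.~13]{BPR}. Consider the spectrahedral cone in the variables $\x$, $s$, $u_0,\dots,u_k$, and $\y\in\R^2$ given by
\begin{gather*}
 u_kB_0+\sum_ix_iB_i\succeq0,\qquad \|\x\|\le s,\qquad\|\y\|\le s,\qquad 2u_0=s,\\
 \begin{bmatrix}s&u_{j-1}\\u_{j-1}&u_j\end{bmatrix}\succeq0,\qquad u_j\le s\qquad\text{for }j=1,\dots,k .
\end{gather*}
Its only point with $s=0$ is the origin. A point with $s=1$ has $u_k\ge2^{-2^k}>0$, and then $\x/u_k$ solves the given inequality. So if the inequality is infeasible, the cone is $\{0\}$, which is polyhedral. If it has a solution $\x^*$ with $\|\x^*\|\le2^{2^k}$, then $s=1$, $u_j=2^{-2^j}$, $\x=u_k\x^*$ gives a point of the cone for every $\y$ in the unit disk. The projection of the cone to the coordinates $(s,\y)$ is then $\{\|\y\|\le s\}$, so the cone is not polyhedral.
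\end{proof}

\begin{cor}\label{cor:iff}
Polyhedrality of spectrahedra is $\coNP$-complete if and only if $\SDP\in\NP$. It can be decided in polynomial time if and only if $\mathsf P=\NP$ and $\SDP\in\mathsf P$.
\end{cor}
\begin{proof}
If $\SDP\in\NP$, then $\SDP\in\NP\cap\coNP$ by Theorem~\ref{thm:ramana}. Oracle answers can then be guessed together with certificates, so $\coNP^{\SDP}=\coNP$. Likewise, $\mathsf P=\NP$ and $\SDP\in\mathsf P$ imply $\coNP^{\SDP}=\mathsf P$. The converse implications follow from the two reductions in Theorem~\ref{thm:general}.
\end{proof}

We do not know whether polyhedrality is complete for $\coNP^{\SDP}$, nor whether the upper bound extends to projections of spectrahedra.

\end{document}
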